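# The low-energy spectrum of the Edwards–Anderson model: linear random energy and REM universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Edwards–Anderson spin glass on a $d$-dimensional torus with $n$ sites, $d\ge2$. The couplings are i.i.d. and integrable, with a bounded, continuous, strictly positive density, for instance Gaussian. We prove that within order $1/n$ of the ground state energy the Hamiltonian is a linear random energy: after a sample-dependent rescaling, the levels converge to the subset sums of a Poisson process. We also prove that the entropy per site is asymptotic to $\gamma T$ as the temperature $T$ tends to zero, with $0<\gamma<\infty$. For $d=2$ the rescaling is deterministic and given by $\gamma$, and the number of levels obeys a Hardy–Ramanujan law. Finally, we retain each configuration independently with probability $p_n$, keeping exponentially many on average. The extreme retained levels have Random Energy Model (REM) statistics, after a sample-dependent centering and scaling, if and only if $p_n\to0$.

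## 1. Introduction

Fix $d\ge2$. Let $\mathbb T=(\mathbb Z/L\mathbb Z)^d$ and $n=L^d$, and let $J=(J_e)$ be i.i.d. real random variables indexed by the nearest-neighbour bonds of $\mathbb T$. For $\sigma\in\{-1,1\}^{\mathbb T}$ and a bond $e=\{x,y\}$, put $\sigma_e=\sigma_x\sigma_y$. The Edwards–Anderson Hamiltonian [EA] is
$$H_n(J,\sigma)=\sum_e J_e\sigma_e. \tag{1.1}$$
We identify $\sigma$ with $-\sigma$ and call the resulting set $\Omega_n$. Gibbs weights are proportional to $e^{H_n/T}$, so the ground state $\sigma^*$ is the maximizer of $H_n$. The excitation energies and their counting function are
$$\mathcal E(\sigma)=H_n(J,\sigma^*)-H_n(J,\sigma),\qquad \mathcal N(y)=\#\{\sigma\in\Omega_n:\mathcal E(\sigma)\le y\}.$$
We list these energies as $0=E_1<E_2<\cdots$. Under the assumption below they are almost surely distinct.

On a path, the variables $\sigma_e$ are unconstrained, and (1.1) is the unbiased case of the *linear random energy* of Concetti and Franchini [CF1, CF2]. They retain an exponentially small random fraction of the configurations and center the energies by a function of the disorder. They prove that the extreme retained energies then converge to a Poisson point process (PPP) with exponential intensity, as in Derrida's REM [D]. Their proof uses strong large deviation estimates for independent summands. For $d\ge2$ the model is frustrated, and even its free energy is not known explicitly.

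REM universality has been studied in two forms. Bauke and Mertens [BM] conjectured, with numerical evidence from (1.1), that energy levels in a narrow window are Poissonian. This was proved for several models, in ranges of sub-extensive energies, by Borgs, Chayes, Mertens and Nair [BCMN] and by Bovier and Kurkova [BK]. Ben Arous, Gayrard and Kuptsov [BGK] introduced universality by dilution and proved it for sparse random samples in mean-field models. These results concern levels far from the ground state.

Near the ground state, physicists expect a different picture. Anderson, Halperin and Varma [AHV] and Phillips [P] proposed that a glass at low temperature behaves like a gas of independent two-level systems, and deduced that its specific heat is linear in $T$. Such excitations are also central to the droplet theory of spin glasses [FH]. Rigorous work on excitations of (1.1), such as [NS, C], has concentrated on the multiplicity and stability of ground states. To our knowledge, neither a limit law for the lowest levels nor an asymptotic linear law for the entropy has been proved for (1.1) in any dimension $d\ge2$.

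A gas of independent two-level systems is exactly a linear random energy. We prove that this model describes the edge of the spectrum of (1.1) in every dimension, and we determine how much dilution turns its statistics into those of the REM.

**Assumption 1.1.** The couplings satisfy $\mathbb E|J_e|<\infty$ and have a density $\varphi$ that is bounded, continuous and strictly positive on $\mathbb R$.

This assumption is in force throughout the paper.

A *cut* is the set of bonds between a set of sites and its complement. A *droplet* is a minimal nonempty cut. The map $\sigma\mapsto\{e:\sigma_e\ne\sigma_e^*\}$ is a bijection from $\Omega_n$ to the cuts, and the configuration corresponding to a cut $D$ has excitation energy
$$\mathcal E(D)=2\sum_{e\in D}J_e\sigma_e^*. \tag{1.2}$$

**Theorem 1.2 (Edge of the spectrum).** *There are numbers $u_n\to\infty$ and $J$-measurable variables $\rho_n>0$, with $(\rho_n)$ and $(1/\rho_n)$ tight, such that the following hold.*

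1. *With probability tending to one, the droplets $D_1,D_2,\dots$ of energy at most $u_n/n$ are pairwise disjoint, and every cut of energy at most $u_n/n$ is a union of some of them.*
2. *The points $n\rho_n\mathcal E(D_i)$ converge in distribution to a PPP $\xi_1<\xi_2<\cdots$ of intensity one on $(0,\infty)$, and*
$$\sum_{\sigma\in\Omega_n}\delta_{n\rho_n\mathcal E(\sigma)}\ \Longrightarrow\ \sum_{S\subset\mathbb N\ \mathrm{finite}}\delta_{\sum_{i\in S}\xi_i}.$$

*Remark.* On the configurations generated by these droplets, $H_n$ equals a constant plus $\sum_i\frac12\mathcal E(D_i)\tau_i$, with free spins $\tau_i=\pm1$. This is a linear random energy.

**Corollary 1.3.** *The rescaled gap $n\rho_nE_2$ converges in distribution to a standard exponential variable, and*
$$\mathbb P(E_4=E_2+E_3)\longrightarrow\tfrac12.$$

*Proof.* With probability tending to one, $E_2$ and $E_3$ are the two smallest droplet energies, and $E_4$ is the minimum of their sum and the third droplet energy. The variables $\xi_1$ and $\xi_3-\xi_2$ are independent standard exponentials, so $\mathbb P(\xi_1+\xi_2<\xi_3)=1/2$. ∎

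The second result concerns positive temperature. Put
$$\mathcal F_n(T)=T\log\sum_{\sigma\in\Omega_n}e^{H_n(J,\sigma)/T},\qquad \mathcal F_n(0)=H_n(J,\sigma^*).$$
It is standard that $\mathcal F_n(T)/n$ converges in $L^1$ to a deterministic limit $f(T)$: one cuts the torus into large cubes and applies the law of large numbers. The function $f$ is convex and continuous on $[0,\infty)$. Let $s(T)$, the entropy per site, be either of its one-sided derivatives.

**Theorem 1.4 (Linear entropy law).** *There is a constant $\gamma=\gamma(d,\varphi)\in(0,\infty)$ such that, as $T\downarrow0$,*
$$f(T)-f(0)\sim\frac{\gamma T^2}{2},\qquad s(T)\sim\gamma T.$$

The mean excitation energy per site is therefore asymptotic to $\gamma T^2/2$. This is the linear specific heat law in integrated form. The next theorem relates $\gamma$ to the microscopic scale $\rho_n$.

**Theorem 1.5.** *Let $\rho_*=6\gamma/\pi^2$. In every dimension $d\ge2$, $(\rho_n-\rho_*)_+\to0$ in probability. If $d=2$, then $\rho_n\to\rho_*$ in probability, and for every deterministic sequence with $1/n\ll y_n\ll n$,*
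$$\frac{\log\mathcal N(y_n)}{\pi\sqrt{\rho_*ny_n/3}}\longrightarrow1\quad\text{in probability}. \tag{1.3}$$

*Remark.* In two dimensions, $nE_2$ thus converges to an exponential variable of mean $\pi^2/(6\gamma)$. For $d\ge3$ we do not prove that $\rho_n$ concentrates.

We now turn to dilution. The main step is to show that the density of states is locally exponential around every diverging rank, up to exponentially large ones.

**Theorem 1.6.** *Let $\eta>0$, and let $K_n\to\infty$ be deterministic with $K_n\le2^{(1-2\eta)n}$. Define*
$$A_n=H_n(J,\sigma^*)-E_{\lceil K_n\rceil},\qquad \Theta_n=E_{\lceil eK_n\rceil}-E_{\lceil K_n\rceil},$$
$$\mathbf K_n=\frac1{K_n}\sum_{\sigma\in\Omega_n}\delta_{(H_n(J,\sigma)-A_n)/\Theta_n}.$$
*Then $\mathbf K_n([x,\infty))\to e^{-x}$ in probability for every $x\in\mathbb R$.*

Let $\mathcal G_n$ contain each element of $\Omega_n$ with probability $p_n$, independently of the other elements and of $J$. In the next statement, point processes converge vaguely on $(-\infty,+\infty]$, so that their highest points converge as well.

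**Theorem 1.7 (Sharp REM universality).** *Suppose that $p_n2^n\ge e^{cn}$ for some $c>0$. The following are equivalent.*

1. *$p_n\to0$.*
2. *There are $J$-measurable $A_n\in\mathbb R$ and $\Theta_n>0$ such that*
$$\mathbf H_n=\sum_{\sigma\in\mathcal G_n}\delta_{(H_n(J,\sigma)-A_n)/\Theta_n}$$
*converges in distribution to the PPP with intensity $e^{-x}dx$.*

*Remark.* The retained fraction may vanish arbitrarily slowly. The theorem makes no assumption on the phase diagram or on the number of Gibbs states.

### 1.1. Sketch of the proof

The isolation lemma of combinatorial optimization [MVV, BV], which corresponds to the bond flexibility of [NS], shows that excitations of energy $O(1/n)$ involve $O(1)$ bonds. Two such droplets are unlikely to meet, by an estimate in the spirit of Minami's [M]. Their energies can then be varied independently without changing the ground state. This gives Theorem 1.2.

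At low temperature, at most two patterns compete in a fixed cube, apart from an error of order $T^2$. The entropy at temperature $T$ therefore measures a density of two-level systems. The same systems give a lower bound on the free energy at a much larger, but still small, temperature. Comparing the two bounds forces $s(T)/T$ to converge. For $d=2$, the fluctuation argument of Aizenman and Wehr [AW] shows that the limits $n\to\infty$ and $T\to0$ commute for this density.

Theorem 1.6 uses spins whose neighbours are tied together by strong bonds. Flipping such spins shows that $\mathcal N$ is approximately log-convex. Inserting one more with a tiny flip cost doubles $\mathcal N$, yet hardly changes the law of $J$. The logarithmic slope of $\mathcal N$ is thus both monotone and stationary, and so it is locally constant. Ruzmaikina and Aizenman [RA] combined monotonicity and stationarity in a similar way for competing particle systems.

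### 1.2. Organization of the paper

Section 2 derives Theorem 1.7 from Theorem 1.6 and Corollary 1.3. Section 3 collects estimates at finite $n$. Sections 4 to 7 prove Theorems 1.2, 1.4, 1.5 and 1.6, in that order.

### 1.3. Main notation

Constants $c,C>0$ may change from line to line and never depend on $n$. In Sections 3 to 6 they depend only on $d$, on $\varphi$ and on their subscripts. We write $\|\varphi\|$ for the supremum of $\varphi$, and $v\cdot J=\sum_ev_eJ_e$. The Gibbs average at temperature $T$ is $\langle\cdot\rangle_T$.

## 2. Proof of Theorem 1.7

Suppose that $p_n\to0$, and apply Theorem 1.6 with $K_n=1/p_n$. As in [CF1], we compute the Laplace functional. Let $g\ge0$ be continuous and compactly supported on $(-\infty,+\infty]$. Independence of the thinning gives
$$\mathbb E\Big[e^{-\int g\,d\mathbf H_n}\Big|J\Big]=\exp\Big(-(1+O(p_n))\int(1-e^{-g})\,d\mathbf K_n\Big).$$
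The integral converges in probability to $\int(1-e^{-g(x)})e^{-x}dx$. Bounded convergence proves statement 2.

Suppose instead that $p_n\ge p>0$ along a subsequence. By Corollary 1.3, with probability at least $p^4/2-o(1)$ the four best configurations are retained and $E_4=E_2+E_3$. On this event the four highest points of $\mathbf H_n$ satisfy $x_1+x_4=x_2+x_3$, whatever $A_n$ and $\Theta_n$ are. This is a closed condition that has probability zero for the PPP. Hence statement 2 fails. ∎

## 3. Estimates at finite $n$

### 3.1. Anti-concentration

**Lemma 3.1.** *If $v$ is a nonzero integer vector, then $v\cdot J$ has density at most $\|\varphi\|$. If $v,v'$ are linearly independent integer vectors, then $(v\cdot J,v'\cdot J)$ has density at most $\|\varphi\|^2$.*

*Proof.* Choose a nonzero entry, respectively a nonzero $2\times2$ minor. Its absolute value is at least one. Condition on the other couplings and change variables. ∎

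For $\mathcal G\subset\Omega_n$, consider the configurations of $\mathcal G$ whose energy is within $y$ of $\max_{\mathcal G}H_n$. Let $\mathfrak F(\mathcal G,y)$ be the set of bonds on which they do not all agree. The following is the isolation lemma.

**Lemma 3.2.** *If $\mathcal G$ is independent of $J$, then $\mathbb P(e\in\mathfrak F(\mathcal G,y))\le\|\varphi\|y$ for every bond $e$.*

*Proof.* Condition on $\mathcal G$. We may assume that both values of $\sigma_e$ occur in it. The maxima of $H_n$ over the two corresponding parts of $\mathcal G$ differ by $2J_e+z$, where $z$ does not depend on $J_e$. The event implies $|2J_e+z|\le y$. ∎

### 3.2. Locked cells

Fix $\lfloor L/5\rfloor^d$ sites at mutual $\ell^\infty$-distance at least $5$. For such a site $x$, its *shell* is the set of sites at $\ell^\infty$-distance one from $x$. The shell is connected because $d\ge2$. The *cell* of $x$ consists of the $q=q(d)$ bonds that touch the shell. Different cells are disjoint. Distinguish one bond $e_x$ at $x$, and put
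$$\varepsilon_x=2\sum_{e\ni x}J_e.$$

For $\Lambda\ge2q$, call the cell *$\Lambda$-locked* if:

- $J_e\in[3\Lambda,3\Lambda+1]$ for the bonds with both ends in the shell;
- $|J_e|\le1$ for all other bonds of the cell except $e_x$;
- $0<\varepsilon_x\le2\Lambda$.

Let $I\subset(0,2\Lambda]$ be an interval. The couplings for which the cell is locked and $\varepsilon_x\in I$ form a subset of $[-4\Lambda,4\Lambda]^q$ of volume at least $|I|/2$. Let $\nu_I$ be the uniform law on this subset, and put $\kappa(\Lambda)=\frac12(\min_{[-4\Lambda,4\Lambda]}\varphi)^q$. Then
$$\mathbb P(\text{locked},\ \varepsilon_x\in I)\ge\kappa(\Lambda)|I|,\qquad \frac{d\nu_I}{d\mathbb P}\le\frac1{\kappa(\Lambda)|I|}. \tag{3.1}$$

A configuration is *broken* at $x$ if it is not constant on the shell. Otherwise it is *relaxed* if $\sigma_x$ agrees with the shell, and *excited* if it does not. Flipping $x$ in a relaxed configuration increases $\mathcal E$ by exactly $\varepsilon_x$.

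**Lemma 3.3.** *Suppose that the cell of $x$ is $\Lambda$-locked. Then $\sigma^*$ is relaxed at $x$, and at most $C\mathcal N(y-\Lambda)$ configurations with $\mathcal E\le y$ are broken at $x$. If $\varepsilon_x\ge\Lambda$, the same bound holds for those excited at $x$.*

*Proof.* In a broken configuration, set all shell spins equal to $\sigma_x$. The bonds inside the shell increase $H_n$ by at least $6\Lambda$. Since $|J_{e_x}|\le\Lambda+q$, the other bonds decrease it by at most $2\Lambda+4q\le4\Lambda$. This map is at most $2^{3^d}$-to-one. In an excited configuration, flipping $x$ increases $H_n$ by $\varepsilon_x>0$, and this map is injective. All three claims follow. ∎

## 4. Proof of Theorem 1.2

Cuts form a group under symmetric difference, so every cut is a disjoint union of droplets. By (1.2), its energy is the sum of their energies, all of which are positive.

Both sides of a droplet are connected. If the droplet has at most $k$ bonds, its smaller side has at most $Ck^{d/(d-1)}$ sites, by the isoperimetric inequality on the torus. Hence each bond belongs to at most $C_k$ droplets of size at most $k$.

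Let $m(u)$ be the number of droplets of energy at most $u/n$, and let $\mathfrak D(u)$ be the event that they are pairwise disjoint.

**Lemma 4.1.** *For fixed $u$, $\mathbb P(\mathfrak D(u))\to1$. Moreover, $m(u)$ and the largest $|J_e|$ on these droplets are tight.*

*Proof.* All these droplets lie in $\mathfrak F(\Omega_n,u/n)$. By Lemma 3.2, this set has more than $k$ bonds with probability at most $Cu/k$. In particular, $m(u)$ is tight.

There are at most $C_kn$ pairs of distinct intersecting droplets of size at most $k$. For each choice of the signs in (1.2), their energies are linear forms with different supports, so these forms are linearly independent. By Lemma 3.1, the probability that some such pair has both energies at most $u/n$ is at most $C_ku^2/n$. Letting $n\to\infty$ and then $k\to\infty$ proves the first claim.

Every droplet has at least two bonds. Condition on one coupling and apply Lemma 3.1 to the others. This bounds by $C_ku\,\mathbb P(|J_e|>z)$ the probability that a droplet of size at most $k$ and energy at most $u/n$ contains a coupling of modulus above $z$. The last claim follows. ∎

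**Lemma 4.2.** *For fixed $u$, the set $\{n\mathcal E(D):D\text{ a droplet},\ n\mathcal E(D)\le u\}$ is within $o(1)$ in total variation of a set of $m(u)$ independent uniform points of $(0,u]$.*

*Proof.* Let $J\in\mathfrak D(u)$ have ground state $\sigma^*$, and let $D_1,\dots,D_m$ be its droplets of energy at most $u/n$. Let $e_i$ be the first bond of $D_i$ in a fixed ordering. Define the box $\mathfrak B(J)$ to consist of all $J'$ that agree with $J$ outside $\{e_1,\dots,e_m\}$ and satisfy
$$0<2\sum_{e\in D_i}J'_e\sigma_e^*\le u/n,\qquad 1\le i\le m.$$
Call $J$ *stable* if every $J'\in\mathfrak B(J)$ has the same unique ground state and the same droplets of energy at most $u/n$.

If $J\in\mathfrak D((m+1)u)$, then $J$ is stable. Indeed, take a droplet $D$ other than the $D_i$. If $D$ contains no $e_i$, then (1.2) is constant on the box. Otherwise $D$ meets some $D_i$, so $\mathcal E(D)>(m+1)u/n$, and (1.2) changes by at most $mu/n$ on the box. In both cases (1.2) stays above $u/n$. All droplets thus keep positive energy, and $\sigma^*$ remains the unique ground state. By Lemma 4.1, $J$ is stable with probability tending to one.

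If $J$ is stable, then $\mathfrak B(J')=\mathfrak B(J)$ for every $J'\in\mathfrak B(J)$. The stable set is therefore a disjoint union of boxes. Condition on stability, on $\sigma^*,D_1,\dots,D_m$, and on the couplings outside $\{e_1,\dots,e_m\}$. By Fubini's theorem, the variables $n\mathcal E(D_i)$ are then independent, with densities on $(0,u]$ proportional to $x\mapsto\varphi(c_i\pm x/2n)$. The number $m$ and the constants $c_i$ are tight by Lemma 4.1. Since $\varphi$ is continuous and positive, these densities are asymptotically uniform. ∎

*Proof of Theorem 1.2.* Choose $u_n\to\infty$, with $u_n\le\log n$, so slowly that $\mathbb P(\mathfrak D(u_n))\to1$ and Lemma 4.2 holds for $u=u_n$. This gives statement 1.

Put $\rho_n=\max\{m(u_n),1\}/u_n$. On $\mathfrak D(u_n)$ we have $m(u_n)\le|\mathfrak F(\Omega_n,u_n/n)|$, so $\rho_n$ is tight by Lemma 3.2. Every $2q$-locked cell supplies a droplet of energy $\varepsilon_x$. By (3.1), $m(u_n)$ is at least a binomial variable of mean at least $cu_n$. Thus $1/\rho_n$ is tight and $m(u_n)\to\infty$ in probability.

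By Lemma 4.2, the points $n\rho_n\mathcal E(D_i)$ are asymptotically $m(u_n)$ independent uniform points of $(0,m(u_n)]$. They therefore converge to the PPP of intensity one. Statement 1 and additivity of the energy give the convergence of the whole spectrum. ∎

## 5. Proof of Theorem 1.4

### 5.1. The gap in a cube

Fix $\ell\ge4$, let $L\ge\ell^2$, and place $\lfloor L/\ell\rfloor^d$ disjoint cubes of side $\ell$ in $\mathbb T$. The *boundary* of a cube consists of its sites with a neighbour outside it, and is connected. The other sites of the cube are *interior*. Let $\mathbb W$ be the set of bonds that touch no interior site, so that $|\mathbb W|\le Cn/\ell$. We write $r_\ell$ for bounded functions that tend to zero at the origin and depend only on $\ell,d,\varphi$.

Let $B$ be the set of bonds with both ends in a cube $Q$. A *pattern* is a vector $\tau=(\sigma_e)_{e\in B}$. Its *boundary part* $b(\tau)$ is its restriction to the bonds between boundary sites. It determines the boundary spins up to a common sign.

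Let $\Delta(b)$ be the difference between the two largest values of $\tau\cdot J$ among patterns with boundary part $b$. We write $\Delta_Q(\sigma)$ when $b$ is the boundary part of $\sigma$ in $Q$. Summing over all interior spins, with the other spins fixed, gives for every $\sigma$ and $\theta>0$
$$\mathcal F_n(\theta)\ge H_n(J,\sigma)+\theta\sum_Q\log\big(1+e^{-\Delta_Q(\sigma)/\theta}\big). \tag{5.1}$$

Summing instead over the configurations with a given pattern in one cube gives
$$\mathcal F_n(T)=T\log\sum_\tau e^{\mathcal H(\tau)/T},\qquad \mathcal H(\tau)=\tau\cdot J+F(b(\tau)). \tag{5.2}$$
The function $F$ depends on $T$ and on the couplings outside $B$, but not on $J_B$. The Gibbs law of the pattern is proportional to $e^{\mathcal H/T}$. Let $\hat b$ be the boundary part of the maximizer of $\mathcal H$. At $T=0$, sums are replaced by maxima and $\Delta(\hat b)=\Delta_Q(\sigma^*)$. The same representation holds for two cubes together, with $F=F(b_1,b_2)$ and one gap for each cube.

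**Lemma 5.1.** *For every fixed $F$, the variable $\Delta(\hat b)$ has a density $w_F$ on $[0,\infty)$ with*
$$w_F\le C_\ell,\qquad |w_F(x)-w_F(0)|\le r_\ell(x).$$
*For two cubes, the joint density of the two gaps satisfies the same bounds on $[0,\infty)^2$.*

*Proof.* Take an ordered pair $\tau\ne\tau'$ with the same boundary part. Put $v=\tau-\tau'$, and let $e$ be the first bond in the support of $v$. Let $J^{v,x}$ be obtained from $J_B$ by adjusting $J_e$ so that $v\cdot J^{v,x}=x$.

Let $\mathcal C_{\tau,\tau'}(x)$ be the event that, at $J^{v,x}$, the pattern $\tau$ beats all patterns with a different boundary part, and $\tau'$ beats all patterns other than $\tau,\tau'$ with the same boundary part. Then
$$w_F(x)=\frac12\sum_{\tau,\tau'}\mathbb E\Big[\varphi(J_e^{v,x})\,\mathbf 1_{\mathcal C_{\tau,\tau'}(x)}\Big]. \tag{5.3}$$
This is at most $C_\ell$. By bounded convergence, $\mathbb E|\varphi(J_e^{v,x})-\varphi(J_e^{v,0})|\to0$ as $x\to0$, and this quantity does not involve $F$.

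After $J_e$ is eliminated, the comparison with a third pattern $\tau''$ reads $v'\cdot J>c+c'x$, with $|c'|\le1$. Here $v'$ is whichever of $\tau-\tau''$ and $\tau'-\tau''$ vanishes at $e$, so $v'\ne0$. By Lemma 3.1, the events $\mathcal C_{\tau,\tau'}(x)$ and $\mathcal C_{\tau,\tau'}(0)$ differ with probability at most $C_\ell x$. This proves the claim for one cube.

For two cubes, choose a pair of patterns and eliminate one coupling in each cube. Comparisons at fixed boundary parts split into comparisons within a single cube, which were just treated. Every other comparison involves a coupling between boundary sites, whose nonzero coefficient is unaffected by the elimination. The same proof applies. ∎

### 5.2. Entropy and two-level systems

The entropy of a two-level system with gap $xT$ is
$$\mathsf h(x)=\log(1+e^{-x})+\frac{x}{1+e^x}.$$
We have $\int_0^\infty\mathsf h=\pi^2/6$ and $\int_0^\infty\log(1+e^{-x})\,dx=\pi^2/12$. Let $S(b)$ be the entropy of the Gibbs law of the pattern in $Q$, given its boundary part $b$.

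**Lemma 5.2.** *For every $T>0$,*
$$\mathbb E\langle\mathbf 1_{b\ne\hat b}\rangle_T\le C_\ell T,\qquad \mathbb E\big|\langle S(b)\rangle_T-\mathsf h(\Delta(\hat b)/T)\big|\le C_\ell T^2.$$

*Proof.* Condition on $F$, and put
$$Y=\sum_{b(\tau)\ne b(\tau')}e^{-|\mathcal H(\tau)-\mathcal H(\tau')|/T},\qquad Y'=\sum_{b(\tau)=b(\tau'),\ \tau\ne\tau'}e^{-|(\tau-\tau')\cdot J|/2T}.$$
Then $\langle\mathbf 1_{b\ne\hat b}\rangle_T\le Y$, and $\mathbb EY\le C_\ell T$ by Lemma 3.1.

Entropy is Hölder continuous of order $1/2$ on a finite simplex. Hence $S(b)\le C_\ell e^{-\Delta(b)/2T}\le C_\ell Y'$ for all $b$, and
$$|\langle S(b)\rangle_T-S(\hat b)|\le C_\ell YY'.$$
The vectors $\tau-\tau'$ in $Y'$ have zero boundary part, and those in $Y$ do not. They are therefore linearly independent, and Lemma 3.1 gives $\mathbb E[YY']\le C_\ell T^2$.

Let $\Delta'(b)$ be the gap between the best and third best patterns with boundary part $b$. Hölder continuity also gives
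$$|S(b)-\mathsf h(\Delta(b)/T)|\le C_\ell e^{-\Delta'(b)/2T}\le C_\ell\sum e^{-(|(\tau-\tau')\cdot J|+|(\tau-\tau'')\cdot J|)/4T},$$
where the sum runs over triples of distinct patterns. Three vertices of a hypercube are never collinear, so the right side has expectation at most $C_\ell T^2$. ∎

Put $f_n=\mathbb E\mathcal F_n/n$. Then $s_n=f_n'$ is the mean Gibbs entropy per site. With $F$ taken at temperature $T\ge0$, define
$$\bar w_n(T)=\frac{\lfloor L/\ell\rfloor^d}{n}\,\mathbb E\,w_F(0).$$

**Proposition 5.3.** *For $0<T,\theta\le1$,*
$$\frac{s_n(T)}T\le\frac{\pi^2}6\bar w_n(T)+\frac C\ell+r_\ell(T), \tag{5.4}$$
$$\frac{f_n(\theta)-f_n(0)}{\theta^2}\ge\frac{\pi^2}{12}\bar w_n(T)-r_\ell(\theta)-\frac{C_\ell T}{\theta^2}. \tag{5.5}$$

*Proof.* The entropy of a single bond variable is $\mathsf h(|2J_e+z|/T)$, with $z$ independent of $J_e$. Its mean is at most $CT$. The bond variables determine the configuration. By subadditivity and the chain rule, the mean total entropy is therefore at most
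$$CT|\mathbb W|+\sum_Q\mathbb E\langle S(b)\rangle_T.$$
Lemmas 5.1 and 5.2 give (5.4).

For (5.5), average (5.1) over the Gibbs measure at temperature $T$ and over $J$. We have $\langle H_n\rangle_T\ge\mathcal F_n(0)-nT\log2$. By Lemma 5.2, replacing $b$ with $\hat b$ costs at most $C_\ell T$ per cube. Now apply Lemma 5.1. ∎

### 5.3. Proof of Theorem 1.4

Let $\gamma=\limsup_{T\downarrow0}f'(T)/T$, taken over the points where $f$ is differentiable. At these points $s_n(T)\to f'(T)$ by convexity, so $\gamma<\infty$ by (5.4). Integration gives
$$\limsup_{\theta\downarrow0}\frac{f(\theta)-f(0)}{\theta^2}\le\frac\gamma2.$$
Combining (5.4) with (5.5) and letting $n\to\infty$ gives, at the same points $T$,
$$\frac{f(\theta)-f(0)}{\theta^2}\ge\frac{f'(T)}{2T}-\frac C\ell-r_\ell(T)-r_\ell(\theta)-\frac{C_\ell T}{\theta^2}.$$
Let $T\to0$ along a sequence realizing $\gamma$, then let $\theta\to0$, and finally let $\ell\to\infty$. We obtain $(f(\theta)-f(0))/\theta^2\to\gamma/2$.

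By convexity, $s(T)$ lies between the slopes of $f$ on $[(1-\zeta)T,T]$ and on $[T,(1+\zeta)T]$. Letting $T\to0$ and then $\zeta\to0$ shows that $s(T)/T\to\gamma$.

It remains to prove that $\gamma>0$. Flip the centers of any family of $2q$-locked cells in $\sigma^*$. Summing over these configurations and using (3.1) gives
$$f(\theta)-f(0)\ge c\theta\int_0^1\log(1+e^{-x/\theta})\,dx\ge c\theta^2,\qquad 0<\theta\le1.\qquad∎$$

## 6. Proof of Theorem 1.5

### 6.1. Comparing microscopic and thermal scales

Let $\chi$ be either of the probability densities $\chi_0=\mathbf 1_{[0,1]}$ and $\chi_1(x)=\frac{12}{\pi^2}\log(1+e^{-x})$ on $[0,\infty)$. Put
$$R_n(\chi,\delta)=\frac1{n\delta}\sum_Q\chi\big(\Delta_Q(\sigma^*)/\delta\big).$$
Inequality (5.1) at $\sigma^*$ says that
$$R_n(\chi_1,\theta)\le\frac{12}{\pi^2}\,\frac{\mathcal F_n(\theta)-\mathcal F_n(0)}{n\theta^2}. \tag{6.1}$$

**Lemma 6.1.** *If $\delta_n\to0$ and $n\delta_n\to\infty$, then*
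$$\mathbb E\big(R_n(\chi,\delta_n)-\rho_*\big)_+\to0. \tag{6.2}$$
*Moreover,*
$$\limsup_n\mathbb E\big[|\rho_n-R_n(\chi_0,u_n/n)|\,\mathbf 1_{\mathfrak D(u_n)}\big]\le C/\ell. \tag{6.3}$$

*Proof.* The function $\chi(x/\delta)/\delta-\chi_1(x/\theta)/\theta$ has integral zero. Expand the square below, and apply Lemma 5.1 to each cube and each pair of cubes. For $\delta\le\theta$, this gives
$$\mathbb E\big(R_n(\chi,\delta)-R_n(\chi_1,\theta)\big)^2\le r_\ell(\theta)+\frac{C_\ell}{n\delta}.$$
By Theorem 1.4, the right side of (6.1) tends to $\rho_*$ in $L^1$ as $n\to\infty$ and then $\theta\to0$. This proves (6.2).

The bonds of $\mathbb W$ connect all non-interior sites. A droplet avoiding $\mathbb W$ therefore surrounds a set of interior sites, and by minimality these lie in a single cube. Also, $\Delta_Q(\sigma^*)\le u_n/n$ exactly when $Q$ contains such a droplet of energy at most $u_n/n$.

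Thus $m(u_n)$ and $u_nR_n(\chi_0,u_n/n)$ differ only because of droplets that meet $\mathbb W$ or share a cube. On $\mathfrak D(u_n)$, the first kind contributes at most $Cu_n/\ell$ in expectation, by Lemma 3.2. The second kind contributes at most $C_\ell u_n^2/n$, by Lemma 3.1. This proves (6.3). ∎

Since $\ell$ is arbitrary, the first assertion of Theorem 1.5 follows.

### 6.2. Two dimensions

**Lemma 6.2.** *If $d=2$, then $\bar w_n(T)$ converges to a limit $\bar w=\bar w(\ell)$ as $n\to\infty$ and $T\to0$ jointly, the value $T=0$ being allowed.*

*Proof.* The first step is a version of the argument of [AW]. For a square $Q$ of any size, with bond set $B$, define
$$G_Q^{n,T}(J_B)=\mathbb E[\mathcal F_n(T)\mid J_B]-\mathbb E\mathcal F_n(T).$$
These functions have mean zero and are $1$-Lipschitz in each coordinate. Take two sequences along which $n\to\infty$ and $T\to0$. After passing to subsequences, the functions converge pointwise for every square. Let $\Phi_Q$ be the difference of the two limits.

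The family $(\Phi_Q)$ is centered and translation covariant. By dominated convergence, $\mathbb E[\Phi_Q\mid J_{B'}]=\Phi_{Q'}$ for $Q'\subset Q$, where $B'$ is the bond set of $Q'$. If $Q$ has side $k$, then
$$|\Phi_Q|\le Ck. \tag{6.4}$$
Indeed, deleting the $4k$ bonds leaving $Q$ changes $\mathcal F_n$ by at most the sum of their moduli. Both limits are therefore within $Ck$ of the centered ground state energy of the isolated square.

Put $V(k)=\operatorname{Var}(\Phi_Q)/k^2$ and $V=\sup_kV(k)$, which is finite by (6.4). Divide a square $Q$ of side $jk$ into $j^2$ squares $Q_i$ of side $k$, and put $\Sigma=\sum_i\Phi_{Q_i}$. The summands are i.i.d., and $\Phi_Q-\Sigma$ is orthogonal to $\Sigma$. Hence
$$\mathbb E(\Phi_Q-\Sigma)^2\le(V-V(k))(jk)^2.$$
Let $j\to\infty$. The central limit theorem and (6.4) give, for a standard Gaussian variable $g$,
$$\mathbb E\big(\sqrt{V(k)}\,|g|-C\big)_+^2\le V-V(k).$$
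Choosing $k$ with $V(k)$ arbitrarily close to $V$ shows that $V=0$. Since $\Phi_Q$ is continuous and $\varphi>0$, it vanishes everywhere. Thus $G_Q^{n,T}$ has a single pointwise limit.

It remains to recover $\bar w_n(T)$ from $G_Q^{n,T}$, for $Q$ of side $\ell$. Put $\Gamma_F(J_B)=\max_\tau\mathcal H(\tau)$. In the notation of (5.3), we claim that for $x>0$
$$w_F(0)=\frac1{2x}\sum_v\mathbb E\Big[\varphi(J_e^{v,0})\big(\Gamma_F(J^{v,x})+\Gamma_F(J^{v,-x})-2\Gamma_F(J^{v,0})\big)\Big]+O_\ell(x). \tag{6.5}$$
Here $v$ runs over the distinct nonzero differences of patterns with equal boundary parts.

To see this, note that $z\mapsto\Gamma_F(J^{v,z})$ has slopes $\pm\frac12$ and a single kink. At the kink, the best patterns with $\tau_e=1$ and with $\tau_e=-1$ tie. The second difference in (6.5) lies in $[0,x]$, and vanishes unless the kink is in $(-x,x)$.

If the two patterns differ by $\pm v$, the kink is at zero and the second difference equals $x$. Up to a null set, this event is the disjoint union of the events $\mathcal C_{\tau,\tau'}(0)$ with $\tau-\tau'=v$. Any other difference of patterns is not proportional to $v$, so by Lemma 3.1 it puts the kink in $(-x,x)$ with probability $O_\ell(x)$. This proves (6.5).

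By (5.2), $|\mathcal F_n(T)-\Gamma_F(J_B)|\le C_\ell T$. Averaging (6.5) over $F$ therefore replaces $\Gamma_F$ by $G_Q^{n,T}$, with a further error $O_\ell(T/x)$. For fixed $x$, the main term converges by bounded convergence. Letting $x\to0$ completes the proof. ∎

*Proof of Theorem 1.5 for $d=2$.* Theorem 1.4 and (5.4) give $\bar w\ge\rho_*-C/\ell$. If $1/n\ll\delta_n\ll1$, Lemmas 5.1 and 6.2 give $\mathbb ER_n(\chi,\delta_n)\to\bar w$. With (6.2), we obtain
$$\bar w\le\rho_*,\qquad \limsup_n\mathbb E|R_n(\chi,\delta_n)-\rho_*|\le C/\ell. \tag{6.6}$$
Together with (6.3), this proves that $\rho_n\to\rho_*$.

Now put
$$\Psi(T)=\log\sum_\sigma e^{-\mathcal E(\sigma)/T}=\frac{\mathcal F_n(T)-\mathcal F_n(0)}T,$$
and let $1/n\ll T\ll1$. Integrating (5.4), using Lemma 6.2 and $\bar w\le\rho_*$, and letting $\ell\to\infty$ gives $\limsup\mathbb E\Psi(T)/(nT)\le\gamma/2$. By (6.1) and (6.6), the negative part of $\Psi(T)/(nT)-\gamma/2$ tends to zero in $L^1$. Hence
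$$\frac{\Psi(T)}{nT}\to\frac\gamma2\quad\text{in }L^1. \tag{6.7}$$

Choose $T$ so that $y_n=\gamma nT^2/2$. With errors tending to zero in probability,
$$\log\mathcal N(y_n)\le y_n/T+\Psi(T)=(\gamma+o(1))nT.$$
For the lower bound, fix $\lambda>1$. The limit (6.7) holds at every fixed multiple of $T$. Chernoff's inequality then shows that $\mathcal E/y_n$ concentrates at $\lambda^{-2}$ under the Gibbs measure at temperature $T/\lambda$. Therefore
$$\log\mathcal N(y_n)\ge\Psi(T/\lambda)+\frac{y_n}{\lambda T}-o(nT)=(\gamma/\lambda-o(1))nT.$$
Let $\lambda\downarrow1$. Since $\gamma nT=\pi\sqrt{\rho_*ny_n/3}$, this proves (1.3). ∎

## 7. Proof of Theorem 1.6

Write $K=K_n$ and $t=\log K$, so that $t\to\infty$ and $t\le n$. Define
$$X(s)=E_{\lceil Ke^s\rceil},\qquad X[I]=\frac{X(s_2)-X(s_1)}{s_2-s_1}\quad\text{for }I=[s_1,s_2].$$
Thus $X(s)\le y$ if and only if $\mathcal N(y)\ge Ke^s$. We shall show that the slopes $X[I]$ over any two fixed intervals are asymptotically equal. In this section $n$ is large, and constants may also depend on $\eta$ and on the other fixed parameters.

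### 7.1. A good event and a priori bounds

Choose $\Lambda=\Lambda_n\to\infty$ so slowly that $\Lambda\le t^{1/10}$ and $\kappa(\Lambda)\ge t^{-1/10}$. Put
$$m=\lfloor\Lambda\rfloor,\qquad \delta=t^{1/4}/n,\qquad h_*=\min\{\Lambda,t^3/n\}.$$
Fix $a$ with $\mathbb P(\sum_{e\ni x}|J_e|>a)\le\eta/4$. Let $\mathfrak L_n$ be the event that:

- each interval $((i-1)\delta,i\delta]\subset(0,h_*]$, $i\in\mathbb N$, contains $\varepsilon_x$ for at least $m$ cells that are $\Lambda$-locked;
- at most $\eta n/2$ sites $x$ have $\sum_{e\ni x}|J_e|>a$.

There are at most $t^3$ such intervals. By (3.1), each count is binomial with mean at least $ct^{3/20}$. Chernoff's inequality for the first condition and Chebyshev's inequality for the second give $\mathbb P(\mathfrak L_n^c)\le C/t$.

Call $y\ge0$ *admissible* if $\mathcal N(y)\le2^{(1-\eta)n-1}$. For $s$ in a fixed bounded set, $X(s)$ is admissible.

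**Lemma 7.1.** *On $\mathfrak L_n$, every admissible $y$ satisfies*
$$\mathcal N(y-\Lambda)\le Ce^{-c\Lambda}\mathcal N(y). \tag{7.1}$$
*Moreover, on $\mathfrak L_n$, $X(R)-X(-R)\le h_*$ for every fixed $R$ and all large $n$.*

*Proof.* The edge-isoperimetric inequality for the hypercube [H] says that at least $|\mathcal A|(n-\log_2|\mathcal A|)$ edges leave any set $\mathcal A\subset\{-1,1\}^n$. Apply it to the $2\mathcal N(y)$ spin configurations with $\mathcal E\le y$. At least $\eta n|\mathcal A|$ edges leave this set, and at least $\eta n|\mathcal A|/2$ of them change the energy by at most $2a$. Each outside vertex meets at most $n$ edges. Hence, for admissible $y$,
$$\mathcal N(y+2a)\ge(1+\eta/2)\mathcal N(y).$$
Iteration gives (7.1), and also $X(R)-X(-R)\le C_R\le\Lambda$.

Suppose now that $t^3/n\le\Lambda$. Take one locked cell from each of the first $\lceil2t\rceil$ intervals. Flipping any family of their centers in $\sigma^*$ costs at most $\lceil2t\rceil^2\delta\le t^3/n$. Since $2^{2t}\ge Ke^R$, we obtain
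$$X(R)\le t^3/n\qquad\text{if }t^3/n\le\Lambda. \tag{7.2}$$
This completes the proof. ∎

**Lemma 7.2.** *For every fixed interval $I=[s_1,s_2]$, $\mathbb P(t^{1/2}\le nX[I]\le t^4)\to1$.*

*Proof.* The upper bound follows from Lemma 7.1.

With probability tending to one, the configurations with $\mathcal E\le X(s_2)$ agree outside a set of at most $t^4$ bonds. If $t^3/n\le\Lambda$, this follows from (7.2) and Lemma 3.2. Otherwise the torus has at most $dt^3$ bonds. On this event, each of these configurations differs in at most $t^{2/3}$ bonds from at most
$$(t^4+1)^{t^{2/3}}=o(K)$$
of the others.

Let $\mathcal G$ retain each configuration independently with probability $1/K$. Given $J$, its two best elements have ranks $k<k'$ with probability $K^{-2}(1-1/K)^{k'-2}$. On the event above, the conditional probability that both ranks lie in $[Ke^{s_1},Ke^{s_2}]$ and that the two elements differ in more than $t^{2/3}$ bonds is therefore at least some $c_I>0$.

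If in addition $nX[I]<t^{1/2}$, then $\mathfrak F(\mathcal G,|I|t^{1/2}/n)$ has more than $t^{2/3}$ bonds. By Lemma 3.2 and Markov's inequality, this last event has probability $O(t^{-1/6})$. Thus $\mathbb P(nX[I]<t^{1/2})\to0$. ∎

### 7.2. Monotonicity of the slopes

**Lemma 7.3.** *There is a deterministic sequence $\zeta_n\to0$ with the following property. On $\mathfrak L_n$, if $y$ is admissible, $2\delta\le h\le h_*$ and $\mathcal N(y+h)\le e\,\mathcal N(y)$, then*
$$\mathcal N(y+h)\,\mathcal N(y-h+2\delta)\ge e^{-\zeta_n}\mathcal N(y)^2.$$

*Proof.* Choose $m$ locked cells with $\varepsilon_x\in[h-2\delta,h]$. Let $N_k(y)$ count the configurations with $\mathcal E\le y$ that are broken at none of these cells and excited at exactly $k$. By Lemma 3.3 and (7.1),
$$\sum_kN_k(y)\ge(1-Cme^{-c\Lambda})\mathcal N(y).$$
Counting flips of one center in two ways gives
$$(m-k)N_k(y)\le(k+1)N_{k+1}(y+h),$$
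$$kN_k(y)\le(m-k+1)N_{k-1}(y-h+2\delta).$$
By the first inequality and the hypothesis, the terms with $k<\sqrt m$ sum to at most $Cm^{-1/2}\mathcal N(y)$. The second inequality gives the same bound for $k>m-\sqrt m$. For the remaining $k$, multiplying the two inequalities gives
$$N_k(y)\le(1+m^{-1/2})\sqrt{N_{k+1}(y+h)\,N_{k-1}(y-h+2\delta)}.$$
Sum over these $k$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma 7.4.** *Fix $\zeta\in(0,1)$ and intervals $I,I'$ with $\max I\le\min I'$. On $\mathfrak L_n$, for all large $n$,*
$$X[I]\ge(1-\zeta)X[I']-C\delta.$$

*Proof.* We first show that, for bounded $s$ and $0<u\le1$,
$$X(s+u)-X(s)\le X(s)-X(s-u-\zeta_n)+3\delta. \tag{7.3}$$
Let $D$ be the left side. We may assume that $D\ge3\delta$, and $D\le h_*$ by Lemma 7.1. Take $y=X(s)$ and $h=D-\delta$. Then $\mathcal N(y)\ge Ke^s$ and $\mathcal N(y+h)<Ke^{s+u}$. Lemma 7.3 gives $\mathcal N(y-D+3\delta)\ge Ke^{s-u-\zeta_n}$, which is (7.3).

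Divide $I'$ into equal pieces of a fixed length $u\le\min\{\frac12,\zeta|I|/3\}$. On one piece, $P_0$, the increment of $X$ is at least $uX[I']$. Let $P_i$ be the interval of length $u+i\zeta_n$ immediately to the left of $P_{i-1}$. By (7.3), the increment on $P_i$ is at least $uX[I']-3i\delta$.

A bounded number of these intervals reaches the left end of $I$. For large $n$, at least $|I|/u-3$ of them lie inside $I$. Adding their increments proves the lemma. ∎

### 7.3. Stationarity of the slopes

**Lemma 7.5.** *Fix $j\in\mathbb N$ and $R,\zeta>0$. There are coupled environments $J^0,J^1$, each within $O(t^{-1/20})$ of the law of $J$ in total variation, with the following property. Outside an event of probability $O(t^{-1/20})$, both belong to $\mathfrak L_n$, and their quantile functions satisfy, for $|s|\le R$,*
$$X^0(s-j\log2-\zeta)\le X^1(s)\le X^0(s-j\log2+\zeta)+j\delta. \tag{7.4}$$
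*The coupling does not depend on $R$ or $\zeta$.*

*Proof.* Choose $j$ cells independently and uniformly. Obtain $J^0$ from $J$ by resampling these cells from $\nu_{[\Lambda,2\Lambda]}$, and obtain $J^1$ by resampling them from $\nu_{(0,\delta]}$. The two laws have the same marginal on the bonds other than $e_x$. We couple them so that $J^0$ and $J^1$ differ only on the distinguished bonds of the chosen cells.

After one random cell is resampled from $\nu_I$, the density of the new law with respect to the old one is the average of $d\nu_I/d\mathbb P$ over all cells. By (3.1), its variance is at most
$$\frac{C}{n\kappa(\Lambda)|I|}\le Ct^{-3/20}$$
for both choices of $I$. One resampling therefore changes the law by $O(t^{-3/40})$ in total variation. Markov kernels contract total variation, so $j$ resamplings change it by at most $j$ times as much. The chosen cells are distinct with probability $1-O(1/n)$.

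Assume that they are distinct and that $J^0,J^1\in\mathfrak L_n$. On the configurations relaxed at all $j$ cells, the two Hamiltonians differ by a constant. Both ground states belong to this class, by Lemma 3.3. The class therefore has the same counting function $\mathcal N^\circ$ in both environments.

Let $\mathcal N^0,\mathcal N^1$ be the full counting functions. By Lemma 3.3 and (7.1), for $y$ admissible in the respective environment,
$$\mathcal N^\circ(y)\le\mathcal N^0(y)\le(1+o(1))\mathcal N^\circ(y),\qquad \mathcal N^1(y)\le(1+o(1))2^j\mathcal N^\circ(y).$$
Flipping the $j$ centers also gives $\mathcal N^1(y+j\delta)\ge2^j\mathcal N^\circ(y)$ for all $y$. Taking $y=X^1(s)$ proves the first inequality in (7.4). Taking $y=X^0(s-j\log2+\zeta)$ proves the second. ∎

### 7.4. Proof of Theorem 1.6

Fix $R\ge1$ and an interval $I\subset[-R,R]$. Put $I'=[R,R+1]$, and choose $j$ with $j\log2\ge2R+1$. The translate $I'-j\log2$ then lies to the left of $I$.

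Apply Lemma 7.5 with $R+1$ in place of $R$, and then Lemma 7.4. For every fixed small $\zeta>0$, outside an event of probability $O(t^{-1/20})$,
$$X^1[I']\ge(1-3\zeta)X^0[I]-C\delta,\qquad X^0[I]\ge(1-\zeta)X^0[I']-C\delta. \tag{7.5}$$

Define the truncated logarithm
$$\psi(v)=\log\min\{\max\{nv,t^{1/2}\},t^4\},$$
and put $Y_1=\psi(X^1[I'])$, $Y=\psi(X^0[I])$ and $Y_0=\psi(X^0[I'])$. Since $n\delta=o(t^{1/2})$, (7.5) implies $Y_1\ge Y-5\zeta$ and $Y\ge Y_0-5\zeta$ for large $n$. Consequently, on the same event,
$$|Y-Y_0|\le Y_1-Y_0+15\zeta.$$

The variables $Y_0$ and $Y_1$ are the same function of $J^0$ and of $J^1$, and $0\le\psi\le4\log t$. The total variation bound gives $\mathbb EY_1-\mathbb EY_0=O(t^{-1/20}\log t)$. The exceptional event contributes the same order. Since $\zeta$ is arbitrary, $\mathbb E|Y-Y_0|\to0$.

The law of $J^0$ is asymptotically that of $J$. By Lemma 7.2, the truncation in $\psi$ is inactive with probability tending to one. Hence $X[I]/X[I']\to1$ in probability.

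This holds for every $I\subset[-R,R]$, including $[0,1]$, for which $X[I]=\Theta_n$. As $R$ is arbitrary,
$$\frac{X(s)-X(0)}{\Theta_n}\to s\quad\text{in probability, for every }s\in\mathbb R.$$
Inverting this monotone relation gives
$$\mathbf K_n([x,\infty))=\frac{\mathcal N(X(0)-x\Theta_n)}K\to e^{-x}$$
in probability, as claimed. ∎
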